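# Distributed Geodesically Convex Optimization at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a network must minimize the average of smooth geodesically convex functions on a Riemannian manifold of bounded sectional curvature. Each function is known to one node only. Without strong convexity, the best available guarantee is an error of order $1/k$ after $k$ rounds of communication. We give an intrinsic algorithm whose error at every node is $O(\xi\tau^2LR^2/k^2)$ after a burn-in period. Here $L$ is the smoothness constant, $R$ bounds the initial distance to a minimizer, $\tau$ is the mixing time of the network, and $\xi$ is the usual curvature constant. The bound has no logarithmic factor, and it matches the Euclidean lower bound up to the factor $\xi$. The network may be directed and time-varying. The iterates are proved to stay in the region where the hypotheses hold. We also treat nonconvex local functions with a convex average, and stochastic gradients.

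**Key words** Riemannian Optimization, Distributed Optimization, Acceleration, Gradient Tracking, Communication Complexity.

## 1 Introduction

Covariance matrices, rotations and subspaces are often estimated from data spread over a network in which only neighbours can communicate. Such tasks lead to the problem

$$
\text{minimize}\quad f(x):=\frac1n\sum_{i=1}^n f^i(x)\qquad\text{subject to}\quad x\in\mathcal M, \tag{1}
$$

where $\mathcal M$ is a Riemannian manifold and only node $i$ has access to $f^i$. Every node must end with an approximate minimizer, and these must nearly agree. The costs of interest are the rounds of communication and the gradients evaluated per node.

Shah [1] studied (1) for smooth geodesically convex $f^i$, on a fixed undirected network with a common starting point. The main theorem there (Theorem 6) bounds a weighted average of the errors by a multiple of $(1+\sum a_k^2)/\sum a_k$, where the $a_k$ are decaying step sizes. No choice of steps makes this smaller than order $k^{-1/2}$. Sahinoglu, Cai and Shahrampour [2] recently reached $O(1/k)$. In Euclidean space the optimal rate is $1/k^2$. We show that it can also be attained on manifolds.

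*Overview of the present work*: Put $N=\sqrt{\xi LR^2/\varepsilon}$. We give a new algorithm that brings every node to accuracy $\varepsilon$ at the following costs, up to additive terms of lower order in $1/\varepsilon$.

| Hypothesis | Gradients per node | Rounds | Result |
|---|---|---|---|
| each $f^i$ convex, as in [1] | $O(N)$ | $O(\tau N)$ | Theorem 9(i) |
| only $f$ convex, as in [2] | $O(N)$ | $O(\tau \ell N)$ | Theorem 9(ii) |
| only $f$ convex, noise variance $\sigma^2$, fixed confidence | $O\big(N+\frac{\xi\sigma^2R^2}{n\varepsilon^2}\big)$ | $O(\tau\ell N)$ | Theorem 11 |

Here $\ell$ is $\xi$ plus a logarithm, and the implied constants are absolute. The first row is the main result. It faces two obstacles.

(i) An accelerated method accumulates errors. Making them negligible by averaging costs a logarithmic number of rounds per iteration. In Euclidean space, gradient tracking removes this logarithm. It relies on the conservation of the sum of the trackers and on the convexity of each $f^i$.

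(ii) On a curved space these two properties conflict. If trackers are moved between nodes by parallel transport, their sum is not conserved, because transport depends on the path. If they are kept in one fixed chart, the functions are in general not convex in that chart.

We therefore work on two scales. The outer iteration is a Riemannian momentum method with long proximal steps. Each proximal correction is short, although the trajectory as a whole may travel far. On the scale of one correction, the transported gradient of $f^i$ is close to the gradient of a smooth convex function on a vector space. So the correction can be computed by Euclidean gradient tracking. Accurate averaging is then needed so rarely that it costs only a constant factor.

*Relevant Literature*: Intrinsic consensus was analyzed by Tron, Afsari and Vidal [3]. After [1], Nguyen and Uribe proved the rates $O(\log k/\sqrt k)$ [4] and $O(1/\sqrt k)$ [5], allowing stochastic gradients and, in [5], nonsmooth functions. The closest work is [2]. It keeps the trackers in a common linear space supplied by an embedding, and obtains $O(1/k)$ for convex $f$ and a linear rate for strongly convex $f$. It assumes a fixed undirected network and that the trajectory stays in a convex ball. We also use a common linear space, namely the tangent space at the starting point. We know of no earlier rate faster than $1/k$ for (1) on general manifolds without strong convexity or a similar growth condition. No result of [1] is used below. (Its Appendix I composes parallel transports as though they did not depend on the path.)

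Centralized Riemannian acceleration is known [6, 7, 8], and we do not claim it as new. Our outer potential is a discrete form of the continuous-time potential of Alimisis, Orvieto, Bécigneul and Lucchi [9]. Accelerating an inexact proximal method goes back to [10, 11] in Euclidean space and appears on manifolds in [7].

Our inner solver combines three Euclidean tools. The first is accelerated gradient tracking, due to Qu and Li [12]. Our analysis of it follows the idea of Li and Lin [13], who obtained the optimal Euclidean complexity. The second is push-sum [14]. The third is accumulative regularization [15, 16]. Lemma 6 is an approximate version of smooth convex interpolation [17, 18]. The Euclidean lower bounds come from [19, 20].

Section 2 gives the background and assumptions, Section 3 the algorithm, and Section 4 the analysis. Section 5 discusses optimality and limitations. Three technical lemmas are proved in the appendices.

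*Some Notation*: Superscripts denote nodes. For a Euclidean space $E$ and $\mathbf z=(z^1,\dots,z^n)\in E^n$, put $\bar z=\frac1n\sum_i z^i$ and $\|\mathbf z\|^2=\frac1n\sum_i|z^i|^2$. A vector of $E$ is identified with the constant $n$-tuple. Multiplication and division by $\phi\in\mathbb R^n$ are nodewise. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Additional Background

### 2.1 Basic Definitions

**(i) The manifold.** $\mathcal M$ is complete, with sectional curvatures in $[\kappa_{\min},\kappa_{\max}]$, where $\kappa_{\min}\le0\le\kappa_{\max}$. We write $\mathrm{Exp}$ and $\mathrm{Log}$ for the exponential map and its inverse, and $\mathcal T_x^y$ for parallel transport along the minimizing geodesic. Balls of radius less than
$$r_c=\tfrac12\min\{\operatorname{inj}\mathcal M,\ \pi/\sqrt{\kappa_{\max}}\}$$
are geodesically convex [21]. On a Hadamard manifold we may take $r_c=\infty$.

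**(ii) The assumptions.** All nodes start at a point $w_0$.

* **(A1)** There is a point $w^*$ with $\nabla f(w^*)=0$ and $d(w_0,w^*)\le R$, where $2R<r_c$. Let $\mathcal X$ be the closed ball of radius $2R$ about $w^*$.
* **(A2)** $f$ is geodesically convex on $\mathcal X$. For all $i$ and all $x,y\in\mathcal X$, we have $|\nabla f^i(x)|\le G$ and $|\nabla f^i(x)-\mathcal T_y^x\nabla f^i(y)|\le L\,d(x,y)$.
* **(A3)** Each $f^i$ is geodesically convex on $\mathcal X$.

We always assume (A1) and (A2), and say when (A3) is needed. For a target accuracy $0<\varepsilon\le LR^2$, define

$$
\xi=\frac{2R\sqrt{|\kappa_{\min}|}}{\tanh(2R\sqrt{|\kappa_{\min}|})},\qquad \Gamma=1+\frac G{LR},\qquad \ell=\xi+\log\frac{2n\Gamma LR^2}{\varepsilon},
$$

with $\xi=1$ if $\kappa_{\min}=0$.

**(iii) Normalization.** By rescaling the metric and the functions, we take $L=R=1$ in the algorithm and in all proofs. Then $\operatorname{inj}\mathcal M>4$, $\sqrt{\kappa_{\max}}<\pi/4$, and all sectional curvatures have absolute value at most $\xi^2$.

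**(iv) Hessian comparison** [21]. At distance $r\le4$ from $z$, the Hessian of $\frac12d^2(\cdot,z)$ has its eigenvalues between $\sqrt{\kappa_{\max}}\,r\cot(\sqrt{\kappa_{\max}}\,r)$ and $\sqrt{|\kappa_{\min}|}\,r\coth(\sqrt{|\kappa_{\min}|}\,r)$. Hence

$$
0\preceq \mathrm{Hess}\preceq\xi I\ \text{ if } r\le2,\qquad \mathrm{Hess}\succeq\tfrac12I\ \text{ if } r\le1,\qquad \|\mathrm{Hess}-I\|\le\xi^2r^2\ \text{ if }\xi r\le1. \tag{2}
$$

### 2.2 Euclidean Distributed Averaging

We describe the network by the linear maps it can apply.

* **(N)** There are $n\times n$ matrices $W_1,W_2,\dots$, applied in this order at a cost of at most $\tau$ rounds each, and a number $\nu\in(0,1]$, with the following properties. First, $\mathbf 1^TW_s=\mathbf 1^T$. Second, the entries of $W_s\cdots W_1\mathbf 1$ lie in $[\nu,1/\nu]$. Third, $\|W_s\mathbf z\|\le\frac{\nu^2}2\|\mathbf z\|$ whenever $\bar z=0$.

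We assume (N) throughout. It covers the following standard cases.

1. For a fixed doubly stochastic matrix $Q$ with second singular value $\sigma_2(Q)<1$, take $\nu=1$ and $W_s=Q^\tau$ with $\tau=\lceil(1-\sigma_2(Q))^{-1}\rceil$. If $Q$ is symmetric, a Chebyshev polynomial in $Q$ gives $\tau=O((1-\sigma_2(Q))^{-1/2})$ [20].
2. For time-varying doubly stochastic matrices, take $\nu=1$ and any $\tau$ such that $\tau$ consecutive rounds halve the disagreement.
3. Consider directed graphs with self-loops whose union over any $B$ consecutive rounds is strongly connected. Let each node split its value equally among its out-neighbours [14]. A product of $nB$ such matrices has all entries at least $\nu=n^{-nB}$, so it contracts the $\ell^1$ norm of zero-sum vectors by $1-\nu$. Thus (N) holds for some finite $\tau$.

A *mixing step* applies the next $W_s$ to the given data, and also to a weight vector $\phi$ that starts at $\mathbf 1$. We write $\mathrm{Mix}_j$ for $j$ consecutive mixing steps. Put $\mathbf z^\perp=\mathbf z-\phi\bar z$, with the current weights. Since $\sum_i\phi^i=n$, this vector has mean zero. A mixing step preserves $\bar z$ and maps $\mathbf z^\perp$ to $W_s\mathbf z^\perp$. Therefore

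$$
\|\mathbf z/\phi-\bar z\|\le\frac{\|\mathbf z^\perp\|}\nu,\qquad \|\mathbf z^\perp\|\le\frac{2\|\mathbf z\|}\nu,\qquad \|(\mathrm{Mix}_j\mathbf z)^\perp\|\le\Big(\frac{\nu^2}2\Big)^j\|\mathbf z^\perp\|. \tag{3}
$$

Let $J=\lceil C_1\ell\rceil$, where $C_1$ is a large absolute constant. The operation $\mathrm{Avg}(\mathbf z)$ computes $\mathrm{Mix}_J\mathbf z$ and divides by the resulting weights.

### 2.3 Consensus on Riemannian Manifolds

All vectors that are communicated lie in $E=T_{w_0}\mathcal M$. Points are averaged through $\mathrm{Log}_{w_0}$, and tangent vectors through the isometries $P_x=\mathcal T_{w_0}^x$. For $u\in E$ put

$$
\Psi(x,u)=\mathrm{Exp}_x(P_xu),\qquad g^i(x,u)=P_x^{-1}\,\mathcal T_{\Psi(x,u)}^x\nabla f^i(\Psi(x,u)),\qquad g=\frac1n\sum_ig^i .
$$

Evaluating $g^i$ costs one gradient. By (A2), $|g^i(x,u)-g^i(x,0)|\le|u|$.

## 3 An Accelerated Distributed Algorithm on Riemannian Manifolds

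Put
$$c=100\xi,\qquad A_t=\frac{t(t-1)}2,\qquad \beta_t=\frac{t-c}{t+1},\qquad t_w=\lceil400c\rceil+1,$$
and let $m$ be the power of two with $J^2\le m<2J^2$. Two further absolute constants, $C_0$ and $C_2$, appear below. They are fixed in the order $C_0$, $C_2$, $C_1$.

The method consists of two phases of the following form.

> **Algorithm 1: Phase$(\lambda,t_0,\varepsilon')$**
>
> **Input:** a point $x^i$ at each node. Set $v^i=0\in E$. Let $T$ be the least integer $T\ge t_0$ with $c/(\lambda A_T)\le\varepsilon'$.
>
> **For** $t=t_0,\dots,T-1$, at each node $i$:
>
> **(S1) [Momentum step]** $y^i=\Psi(x^i,v^i)$.
>
> **(S2) [Proximal step]** If $\lambda\le1/20$, set $\mathbf u=-\lambda\,\mathrm{Avg}\big((g^j(y^j,0))_j\big)$. If $\lambda=m^2$, let $\mathbf u$ be the output of Algorithm 2 with the oracles $g^j(y^j,\cdot)$.
>
> **(S3) [Consensus step]** $x_+^i=\mathrm{Exp}_{w_0}\Big(\mathrm{Avg}\big((\mathrm{Log}_{w_0}\Psi(y^j,u^j))_j\big)^i\Big)$.
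>
> **(S4) [Velocity update]** Set $\hat{\mathbf g}=\mathrm{Avg}\big((g^j(x_+^j,0))_j\big)$ and
> $$\mathbf v_+=\beta_t\,\mathrm{Avg}\Big(\big(P_{x_+^j}^{-1}(\mathrm{Log}_{x_+^j}y^j-\mathrm{Log}_{x_+^j}x^j)-\lambda\hat g^j\big)_j\Big).$$
> Replace $(x^i,v^i)$ by $(x^i_+,v^i_+)$.

Step (S2) approximately solves the proximal equation $u+\lambda g(y,u)=0$. Step (S3) removes the disagreement between the nodes. Step (S4) uses a freshly averaged gradient, so that the error left by (S2) does not build up in the velocity.

For the long step $\lambda=m^2$, the proximal equation is solved by accelerated gradient tracking in $E$, with increasingly strong regularization.

> **Algorithm 2: Proximal step by gradient tracking**
>
> **Input:** an oracle $\mathsf g^i:E\to E$ at each node. Put $\gamma=1/32$, $\theta_k=2/(k+2)$, $j_*=\log_2m$, $\mu_j=4^j/m^2$, $k_j=\lceil C_0/\sqrt{\mu_j}\rceil$ and $\mathbf a_0=0$.
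>
> **For** $j=0,\dots,j_*$:
>
> 1. For a query $\mathbf q_k$, write $H_k^i=\mathsf g^i(q_k^i)+\sum_{l\le j}\mu_l(q^i_k-a^i_l)$.
> 2. Set $\mathbf q_0=\mathbf a_j$ and $\mathbf S_0=\mathrm{Mix}_J\mathbf H_0$. Then set $\mathbf X_0=\mathbf Z_0=\phi\,\mathbf a_j$.
> 3. For $k=0,\dots,k_j-1$:
> $$\begin{aligned}(\mathbf X_{k+1},\mathbf Z_{k+1},\mathbf U_{k+1})&=\mathrm{Mix}_5\big(\phi\,\mathbf q_k-\gamma\mathbf S_k,\ \ \mathbf Z_k-\tfrac{\gamma}{\theta_k}\mathbf S_k,\ \ \mathbf S_k\big),\\ \mathbf q_{k+1}&=\big((1-\theta_{k+1})\mathbf X_{k+1}+\theta_{k+1}\mathbf Z_{k+1}\big)/\phi,\\ \mathbf S_{k+1}&=\mathbf U_{k+1}+\mathbf H_{k+1}-\mathbf H_k .\end{aligned}$$
> 4. Set $\mathbf a_{j+1}=\mathrm{Avg}(\mathbf q_{k_j})$.
>
> **Output:** $\mathbf u=\mathbf a_{j_*+1}$.

The full algorithm has two variants:

$$
\text{plain: }\ (\lambda,t_0)=(1/20,\ t_w),\qquad\qquad \text{tracked: }\ (\lambda,t_0)=\big(m^2,\ \lceil n^{3/2}\Gamma m^{C_2}\rceil\big).
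$$

We take $C_2$ large enough that $t_0\ge t_w$. Both variants start from $x^i=w_0$ with the *warm-up*

$$
\text{Phase}\big(\xi/t_w^2,\ t_w,\ \varepsilon_w\big),\qquad \varepsilon_w=\max\{\varepsilon,\ 2\xi/(\lambda t_0^2)\}.
$$

If $\varepsilon_w>\varepsilon$, they continue from its output with the *main phase*, Phase$(\lambda,t_0,\varepsilon)$. A message consists of at most three vectors of $E$ and one scalar.

## 4 Convergence Analysis

### 4.1 Consensus

Put $\omega=2^{-J/4}$. Call a quantity *moderate* if it is at most $e^{C\ell}m^C$, with $C$ independent of $C_1$. Sums and products of a fixed number of moderate quantities are moderate. The numbers $n$, $\Gamma$, $e^\xi$ and $1/\varepsilon$ are moderate, and so are $\lambda^{\pm1}$ and $T$ in each phase.

The proof uses only a fixed finite list of moderate bounds. Since $\ell\le J/C_1$ and $m<2J^2$, we can and do choose $C_1$ so that each of them is at most $1/\omega$.

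For points or vectors, write $a\approx b$ if their distance is at most a moderate multiple of $\omega^2$. This distance is then at most $\omega$.

**Lemma 1.** *If $\|\mathbf z\|$ is moderate, then $|\mathrm{Avg}(\mathbf z)^i-\bar z|\le\nu^2\omega^2$ for all $i$.*

*Proof.* By (3), the error is at most $2\sqrt n\,\nu^{2J-2}\omega^4\|\mathbf z\|$. ∎

**Lemma 2.** *The following maps are locally Lipschitz with constant $\Gamma e^{C\xi}$:*

* *$\mathrm{Exp}_{w_0}$ on vectors of length at most $4$, and $\mathrm{Log}_{w_0}$ on $\mathcal X$;*
* *$(p,x)\mapsto P_p^{-1}\mathrm{Log}_px$, for $p,x\in\mathcal X$ with $d(p,x)\le1$;*
* *$\Psi$ and $g^i$, for $x\in\mathcal X$ and $|u|\le1$ with $\Psi(x,u)\in\mathcal X$.*

*Proof.* See Appendix II. ∎

Call the state *synchronized* if $|\mathrm{Log}_{w_0}x^i-\mathrm{Log}_{w_0}x^1|\le2\omega^2$ and $|v^i-v^1|\le2\omega^2$ for all $i$. The next lemma lets us follow node 1 alone.

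**Lemma 3.** *Suppose the state is synchronized, $d(x^1,w^*)\le3/2$ and $|v^1|\le1/100$. Then $y^i\approx y^1$. If (S2) returns $u^i\approx u^1$ with $|u^1|\le1/8$, then the next state is synchronized, and $p=x_+^1$ satisfies*

$$
p\approx\Psi(y^1,u^1),\qquad P_pv_+^1\approx\beta_t\big(\mathrm{Log}_py^1-\mathrm{Log}_px^1-\lambda\nabla f(p)\big).
$$

*Proof.* The points $x^1$, $y^1$ and $\Psi(y^1,u^1)$ lie within $7/4$ of $w^*$ and within $1/4$ of each other. So Lemma 2 applies near them, and gives $y^i\approx y^1$ and $\Psi(y^i,u^i)\approx\Psi(y^1,u^1)$.

The inputs of the three averages in (S3) and (S4) are moderate. Lemmas 1 and 2 now give, in turn, $x_+^i\approx\Psi(y^1,u^1)$, then $\hat g^i\approx P_p^{-1}\nabla f(p)$, and then the formula for $v_+^1$.

The vectors $\mathrm{Log}_{w_0}x_+^i$ and $v_+^i/\beta_t$ are outputs of $\mathrm{Avg}$, and $0<\beta_t<1$. So the new state is synchronized by Lemma 1. In particular, the constants do not grow from one iteration to the next. ∎

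### 4.2 Geodesically Convex Function Convergence Analysis

Let $h=\frac12d^2(\cdot,w^*)$ and $\Phi=\lambda(f-f(w^*))$. For $t\ge t_w$, $x\in\mathcal X$ and $v\in T_x\mathcal M$, define the potential

$$
V_t(x,v)=A_t\Phi(x)+\tfrac12(A_t+\xi t)|v|^2+t\langle v,\nabla h(x)\rangle+c\,h(x).
$$

Since $|\nabla h|^2=2h$, we have $t|v||\nabla h|\le\frac14A_t|v|^2+2t^2h/A_t$. Also $2t^2/A_t\le5$. Hence

$$
V_t(x,v)\ge A_t\big(\Phi(x)+\tfrac14|v|^2\big)+0.95\,c\,h(x). \tag{4}
$$

In particular, $V_t\le c$ implies $d(x,w^*)\le3/2$ and $|v|\le2\sqrt{c/A_t}\le1/100$.

**Lemma 4.** *Let $V_t(x,v)\le0.9c$ and $y=\mathrm{Exp}_xv$. Suppose a point $p$ satisfies*

$$
s:=d(p,y)\le\tfrac14,\qquad |\mathrm{Log}_py-\lambda\nabla f(p)|\le\tfrac s4+a,\qquad t^2a^2\le\xi .
$$

*Put $\tilde v=\mathrm{Log}_py-\mathrm{Log}_px-\lambda\nabla f(p)$. There is a vector $\Pi$, determined by $(t,x,v,p)$ and with $|\Pi|\le4\sqrt c\,t$, such that for all $e\in T_p\mathcal M$,*

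$$
V_{t+1}(p,\beta_t\tilde v+e)\le V_t(x,v)+\frac{2c^2}{A_t}+2t^2a^2+\langle\Pi,e\rangle+t^2|e|^2. \tag{5}
$$

*Proof.* By (4), the points $x,y,p$ lie in $\mathcal X$. Put $q=\mathrm{Log}_py$, $z=-\mathrm{Log}_px$ and $r=q-\lambda\nabla f(p)$, so that $\tilde v=z+r$.

Apply (2) to $\frac12d^2(\cdot,x)$ along the geodesic from $p$ to $y$. This gives $|v|^2\ge|z|^2+2\langle z,q\rangle+s^2/2$. Convexity of $f$ gives $\Phi(p)-\Phi(x)\le\langle q-r,z\rangle$. Together,

$$
\Phi(p)+\tfrac12|\tilde v|^2\le\Phi(x)+\tfrac12|v|^2+\tfrac12|r|^2-\tfrac14s^2. \tag{6}
$$

Convexity of $f$ also gives $\Phi(p)\le\lambda\langle\nabla f(p),\nabla h(p)\rangle$, and $\lambda\nabla f(p)+\tilde v=q+z$. By (2),

$$
\begin{gathered}\langle q,\nabla h(p)\rangle\le h(y)-h(p),\qquad \langle z,\nabla h(p)\rangle\le h(p)-h(x)+\tfrac\xi2|z|^2,\\ h(y)-h(x)\le\langle v,\nabla h(x)\rangle+\tfrac\xi2|v|^2 .\end{gathered}
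$$

Adding these and using $|z|^2\le2|\tilde v|^2+2|r|^2$, we get

$$
\Phi(p)+\langle\tilde v,\nabla h(p)\rangle\le\langle v,\nabla h(x)\rangle+\tfrac\xi2|v|^2+\xi|\tilde v|^2+\xi|r|^2. \tag{7}
$$

Finally, convexity of $h$ and $|\nabla h|\le2$ give

$$
h(p)-\langle\tilde v,\nabla h(p)\rangle\le h(x)+2|r|. \tag{8}
$$

Add (6), (7) and (8) with weights $A_t$, $t$ and $c$. Since $A_t+t=A_{t+1}$,

$$
\begin{aligned}A_{t+1}\Phi(p)&+\tfrac12(A_t-2\xi t)|\tilde v|^2+(t-c)\langle\tilde v,\nabla h(p)\rangle+c\,h(p)\\&\le V_t(x,v)+\big(\tfrac12A_t+\xi t\big)|r|^2+2c|r|-\tfrac14A_ts^2 .\end{aligned}
$$

The left side is at least $V_{t+1}(p,\beta_t\tilde v)$. Indeed, $(t+1)\beta_t=t-c$, and

$$
(A_{t+1}+\xi(t+1))\beta_t^2=\frac{(t+2\xi)(t-c)^2}{2(t+1)}\le\frac{t(t+2\xi-c)}2\le A_t-2\xi t .
$$

On the right, use $\xi t\le A_t/2$, then $2c|r|\le\frac12A_t|r|^2+2c^2/A_t$, then $|r|^2\le s^2/8+2a^2$. The terms in $s^2$ have a negative total. Hence

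$$V_{t+1}(p,\beta_t\tilde v)\le V_t(x,v)+2c^2/A_t+3A_ta^2\le c .$$

This proves (5) for $e=0$. The function $V_{t+1}(p,\cdot)$ is quadratic, with Hessian at most $t^2$. Its gradient at $\beta_t\tilde v$ is
$$\Pi=(A_{t+1}+\xi(t+1))\beta_t\tilde v+(t+1)\nabla h(p).$$
By (4), $|\beta_t\tilde v|\le\sqrt{8c}/t$, so $|\Pi|\le4\sqrt c\,t$. This gives (5) for all $e$. ∎

Thus the proximal equation need only be solved to a fixed relative accuracy. The next two lemmas show that Algorithm 2 achieves this in $O(m)$ steps.

**Lemma 5.** *For a suitable $C_0$ there is an absolute constant $C_3\ge2$, independent of $C_1$ and $C_2$, with the following property. Let $\psi^i:E\to\mathbb R$ be convex functions with $2$-Lipschitz gradients and $|\nabla\psi^i(0)|\le\Gamma$, and let $\psi$ be their average. Suppose $|\mathsf g^i-\nabla\psi^i|\le\eta$ on $E$, where $\omega^2\le\eta\le1$. Then:*

1. *Algorithm 2 uses at most $Cm$ mixing steps and at most $Cm$ oracle calls per node.*
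2. *Every query and every output has length at most $\sqrt n\,m^{C_3}(|\nabla\psi(0)|+\eta)$.*
3. *$|u^i-u^1|\le2\omega^2$ and $|u^1+m^2\nabla\psi(u^1)|\le|u^1|/16+m^{C_3}\eta$.*

*Proof.* See Appendix I. ∎

**Lemma 6.** *Assume (A3). Let $d(y,w^*)\le7/4$ and $0<r\le1/(8\xi)$. For each $i$ there is a convex function $\psi^i:E\to\mathbb R$ with $2$-Lipschitz gradient such that*
$$|\nabla\psi^i(u)-g^i(y,u)|\le16\xi\sqrt{\Gamma r^3}\qquad\text{for }|u|\le r .$$

*Proof.* See Appendix II. ∎

From now on, $V_t$ denotes $V_t(x^1,P_{x^1}v^1)$ at the start of iteration $t$.

**Lemma 7.** *Suppose the state is synchronized and $V_t\le c$. If $\lambda=m^2$, assume also (A3). Then (S2) evaluates gradients only in $\mathcal X$, and returns $u^i\approx u^1$ with*

$$
|u^1|\le\tfrac18,\qquad |u^1+\lambda g(y^1,u^1)|\le\tfrac14|u^1|+2\omega .
$$

*Proof.* Write $x,v,y,u$ for the variables of node 1. By (4) and Lemma 3, $y^i\approx y$ and $d(y^i,w^*)\le7/4$.

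Suppose $\lambda\le1/20$. Then $u^i\approx-\lambda g(y,0)$ by Lemmas 1 and 2. The claims follow from $|g(y,0)|\le2$ and $|g(y,u)-g(y,0)|\le|u|$.

Now suppose $\lambda=m^2$. The point $\mathrm{Exp}_x(-\frac14\nabla f(x))$ lies in $\mathcal X$. Comparing its value with $f(w^*)$ gives $|\nabla f(x)|^2\le5(f(x)-f(w^*))$. So, by (4),

$$
\vartheta:=|\nabla f(y)|+\omega\le|\nabla f(x)|+|v|+\omega\le C\sqrt\xi/t_0 .
$$

Since $m\ge\max\{2,\xi\}$, a large enough $C_2$ ensures

$$
2^{21}\xi^2\Gamma n^{3/2}m^{5C_3}\vartheta\le1. \tag{9}
$$

Put $r=2\sqrt n\,m^{C_3}\vartheta$ and $\eta=\vartheta/(32m^{C_3})$. By (9), $r\le1/(8\xi)$ and $16\xi\sqrt{\Gamma r^3}\le\eta\le1$. Also $\eta\ge\omega^2$, because $\vartheta\ge\omega$.

Take $\psi^i$ from Lemma 6 at the point $y^i$. Consider the oracle equal to $g^i(y^i,\cdot)$ on the ball of radius $r$ and to $\nabla\psi^i$ outside it. Lemma 5 applies to these oracles, and $|\nabla\psi(0)|+\eta\le\vartheta+2\eta\le2\vartheta$. So all queries and outputs lie in the ball of radius $r$. The run with these oracles is therefore the actual run. In particular, it evaluates gradients only in $\mathcal X$, and $|u|\le r\le1/8$.

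Let $\varrho=|u+\lambda g(y,u)|$. By Lemma 5(3) and $\lambda g^i(y^i,u)\approx\lambda g^i(y,u)$,

$$
\varrho\le\tfrac1{16}|u|+m^{C_3}\eta+\lambda\eta+\omega\le\tfrac1{16}(|u|+\vartheta)+\omega .
$$

Since $\lambda\ge1$, we also have $\vartheta\le|g(y,u)|+|u|+\omega\le\varrho+2|u|+\omega$. Substituting gives $\varrho\le|u|/5+2\omega$. ∎

**Lemma 8.** *Consider one of the phases of Section 3, assuming (A3) if $\lambda=m^2$. Suppose it starts from a synchronized state with*
$$d_0^2:=d^2(x^1,w^*)\le5/4,\qquad \Phi(x^1)\le2\xi/t_0^2 .$$
*Then all its iterates and gradient queries lie in $\mathcal X$. It performs at most $C\sqrt{\xi/(\lambda\varepsilon')}$ iterations. It ends in a synchronized state with*
$$d^2(x^1,w^*)\le(d_0^2+0.06)/0.95,\qquad f(x^i)-f(w^*)\le\varepsilon'\quad\text{for all } i .$$

*Proof.* We show by induction that the state is synchronized and

$$
V_t\le c\,(d_0^2/2+0.03)\le0.66\,c. \tag{10}
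$$

At the start, $V_{t_0}\le c(d_0^2/2+0.01)$. If (10) holds at time $t$, then Lemmas 7 and 3 apply.

At $\tilde p=\Psi(y^1,u^1)$ we have $d(\tilde p,y^1)=|u^1|$ and
$$|\mathrm{Log}_{\tilde p}y^1-\lambda\nabla f(\tilde p)|=|u^1+\lambda g(y^1,u^1)| .$$
Since $p=x^1_+\approx\tilde p$, Lemma 2 shows that $p$ satisfies the hypothesis of Lemma 4 with $a=3\omega$. By Lemma 3, the new velocity is $\beta_t\tilde v+e$ with $|e|\le\omega$.

Now sum (5) over the iterations so far. We have $\sum_{t\ge t_0}2c^2/A_t=4c^2/(t_0-1)\le c/100$. The last three terms of (5) sum to at most a moderate multiple of $\omega$, hence to at most $1\le c/100$. This proves (10) at time $t+1$.

The distance bound follows from (4) and (10). These also give $f(x^1)-f(w^*)\le0.66\,\varepsilon'$ at time $T$. The other nodes lose at most $2\omega\le\varepsilon'/3$. Finally, if $T>t_0$ then $A_{T-1}<c/(\lambda\varepsilon')$, so $T\le C\sqrt{\xi/(\lambda\varepsilon')}$. ∎

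We can now prove the main result, which we state without the normalization.

**Theorem 9.** *Assume (A1), (A2) and (N). Let $0<\varepsilon\le LR^2$ and $N=\sqrt{\xi LR^2/\varepsilon}$. In both cases below, all iterates and gradient queries lie in $\mathcal X$, and the outputs satisfy*

$$
f(x^i)-f(w^*)\le\varepsilon,\qquad d(x^i,x^j)\le\varepsilon/(LR)\qquad\text{for all } i,j .
$$

*(i) Under (A3), the tracked variant uses at most $C(N+n^{3/2}\Gamma\ell^C)$ gradients per node, and at most*

$$
C\tau\left(\sqrt{\frac{\xi LR^2}{\varepsilon}}+n^{3/2}\Gamma\ell^C\right)
$$

*rounds of communication.*

*(ii) Without (A3), the plain variant uses at most $C(N+\xi^{3/2})$ gradients per node and at most $C\tau\ell(N+\xi^{3/2})$ rounds.*

*Proof.* Normalize $L=R=1$. Since $f(w_0)-f(w^*)\le1/2$, Lemma 8 applies to the warm-up with $d_0\le1$. The warm-up ends with $d^2(x^1,w^*)\le1.06/0.95<5/4$ and with error at most $\varepsilon_w$.

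If $\varepsilon_w>\varepsilon$, then $\lambda\varepsilon_w=2\xi/t_0^2$, so Lemma 8 applies to the main phase as well. This proves confinement and accuracy. Synchronization gives $d(x^i,x^j)\le\omega\le\varepsilon$.

The warm-up has at most $Ct_w/\sqrt{\varepsilon_w}\le C\sqrt{\xi\lambda}\,t_0$ iterations. The main phase has at most $CN/\sqrt\lambda$. An iteration with step at most $1/20$ costs two gradients and $4J$ mixing steps. In the plain variant $t_0\le C\xi$, which gives (ii).

In the tracked variant, the warm-up costs at most $CJ\sqrt\xi\,m\,t_0\le Cn^{3/2}\Gamma\ell^C$ gradients and mixing steps. The main phase has at most $CN/m$ iterations. By Lemma 5, each costs at most $Cm+3J\le Cm$ gradients and mixing steps. This gives (i). ∎

The accuracy need not be fixed in advance.

**Corollary 10.** *Assume (A1)–(A3) and (N). Run the tracked variant from $w_0$ for $\varepsilon=4^{-s}LR^2$, $s=0,1,2,\dots$. Let $w^i_k$ be the latest output of node $i$ after $k$ rounds. Put $\ell_0=\xi+\log(2n\Gamma)$. Then, for all $i$,*

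$$
f(w_k^i)-f(w^*)\le\frac{C\,\xi\,\tau^2LR^2}{k^2}\qquad\text{for all } k\ge k_0:=C\tau n^{3/2}\Gamma\ell_0^C .
$$

*Proof.* Runs $0,\dots,s$ take at most $C\tau(\sqrt\xi\,2^s+n^{3/2}\Gamma(\ell_0+s)^C)$ rounds. The second term in the bracket is at most $2^s$ once $s$ exceeds a large multiple of $\ell_0$. So, for suitable constants in $k_0$, the total is at most $C\tau\sqrt\xi\,2^s+k_0/2$ for every $s$, and run $0$ is complete by time $k_0$. If $s$ is the last run completed at time $k\ge k_0$, then $C\tau\sqrt\xi\,2^{s+1}\ge k/2$. ∎

### 4.3 Stochastic Gradient Optimization

Suppose now that a query in $\mathcal X$ returns a random vector. Given the past, it is unbiased for $\nabla f^i$ and has variance at most $\sigma^2$. Samples are conditionally independent across nodes and repetitions.

Fix $\delta\in(0,1)$. We run the plain variant, replacing each gradient by the mean of
$$b=\max\big\{1,\ \lceil14000\,\lambda^2\sigma^2T^3/(n\delta\xi)\rceil\big\}$$
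samples. Here $\lambda$ and $T$ belong to the current phase, and the units are normalized.

**Theorem 11.** *Assume (A1), (A2) and (N). With probability at least $1-\delta$, all iterates and queries lie in $\mathcal X$, and $f(x^i)-f(w^*)\le\varepsilon$ for all $i$. The method uses at most $C\tau\ell(N+\xi^{3/2})$ rounds. Each node draws at most*

$$
C\left(N+\xi^{3/2}+\frac{\xi\sigma^2R^2}{n\,\delta\,\varepsilon^2}\right)
$$

*samples.*

*Proof.* It suffices to show that in each phase the conclusion of Lemma 8 holds with conditional probability at least $1-\delta/2$.

Let $\boldsymbol\zeta_t,\boldsymbol\zeta'_t\in E^n$ be the sampling errors in (S2) and (S4). Set them to zero from the first time a query leaves $\mathcal X$ or an operation is undefined. Put

$$
Y=\sum_t\lambda^2t^2\Big(|\bar\zeta_t|^2+|\bar\zeta'_t|^2+\tfrac1n\|\boldsymbol\zeta_t\|^2+\tfrac1n\|\boldsymbol\zeta'_t\|^2\Big).
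$$

Then $\mathbb EY\le4\lambda^2T^3\sigma^2/(nb)\le4\delta\xi/14000$.

Let $\Pi_t$ be the vector of Lemma 4 for node 1, replaced by zero if it is undefined or longer than $4\sqrt c\,t$. It is determined before $\boldsymbol\zeta'_t$ is drawn. So the partial sums of $\beta_t\lambda\langle\Pi_t,P_{x_+^1}\bar\zeta_t'\rangle$ form a martingale, with variance at most $1600\,\delta\xi^2/14000$.

By the inequalities of Markov and Kolmogorov, with probability at least $1-\delta/2$ we have $Y\le\xi/100$ and the martingale stays in $[-\xi/2,\xi/2]$. We repeat the induction of Lemma 8 on this event.

All inputs of $\mathrm{Avg}$ are still moderate. Step (S2) gives $u^i\approx-\lambda(g(y^1,0)+\bar\zeta_t)$, where $\lambda|\bar\zeta_t|\le\sqrt\xi/(10t)$. Hence $|u^1|\le1/8$. The proof of Lemma 3 is unchanged, except that $\hat g^i$ gains the term $\bar\zeta'_t$. So Lemma 4 applies with

$$
a=\lambda|\bar\zeta_t|+3\omega,\qquad e\approx-\beta_t\lambda P_{x_+^1}\bar\zeta'_t .
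$$

The partial sums of the last three terms of (5) are at most $4Y+\xi/2$ plus a moderate multiple of $\omega$. This is at most $\xi=c/100$. Thus (10) holds throughout, and the conclusion of Lemma 8 follows.

The number of rounds is as in Theorem 9(ii). A nonempty phase has $T\le C\sqrt{\xi/(\lambda\varepsilon)}$. It therefore draws $2(T-t_0)b\le2(T-t_0)+C\xi\sigma^2/(n\delta\varepsilon^2)$ samples per node. ∎

For comparison, the stochastic theorem of [1] is asymptotic, and the bounds of [4, 5] require at least order $\varepsilon^{-2}$ rounds.

## 5 Optimality and Limitations

The following lower bound is known [19, 20]. Take $\mathcal M=\mathbb R^d$ with $d$ large, a path with $n\ge3$ nodes, and $\varepsilon/(LR^2)$ below an absolute constant. Consider methods whose iterates stay in the span of the gradients they have computed or received. There are $L$-smooth convex functions $f^i$ for which every such method needs $\Omega(n\sqrt{LR^2/\varepsilon})$ rounds.

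On a path, (N) holds with $\tau=O(n)$, and Euclidean space satisfies our curvature bounds. So, for such methods, the leading term of Theorem 9(i) is optimal in the worst case up to the factor $\sqrt\xi$. This factor equals $1$ under nonnegative curvature. It is at most an absolute constant whenever $|\kappa_{\min}|R^2\le1$. We do not prove that it is necessary in general.

The constants have not been optimized, and the burn-in of the tracked variant is large. At moderate accuracy, the bound of Theorem 9(ii) is the smaller one. The nodes must know bounds on $L$, $R$, $G$, $n$, $\tau$ and $|\kappa_{\min}|$. We leave open whether the factor $\ell$ can be removed when only $f$ is convex.

## Appendix I: Proof of Lemma 5

For part 1, note that $\sum_j(k_j+1)\le Cm$. The additional mixing steps number $2J(j_*+1)\le Cm$, because $J\le\sqrt m$.

**One stage.** Fix $j$ and write $\mu=\mu_j$. The functions

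$$\chi_j^i(u)=\psi^i(u)+\sum_{l\le j}\frac{\mu_l}2|u-a_l^i|^2$$

are $\mu$-strongly convex with $4$-Lipschitz gradients. Let $\chi_j$ be their average and $u_j^*$ its minimizer, and put $r_j=|\bar a_j-u_j^*|$. We drop the index $j$ from $\chi$ and $u^*$ for now.

Assume for the moment that $\mathbf H_0$ and the inputs of $\mathrm{Avg}$ are moderate. This is checked below, by induction on $j$.

Mixing preserves means, so $\bar S_k=\bar H_k$. With $\bar Y_k=(1-\theta_k)\bar X_k+\theta_k\bar Z_k$, we get

$$
\bar Z_{k+1}=\bar Z_k-\frac\gamma{\theta_k}\bar H_k,\qquad \bar X_{k+1}=\bar Y_k-\gamma\bar H_k=(1-\theta_k)\bar X_k+\theta_k\bar Z_{k+1}. \tag{11}
$$

Put $\mathbf U_0=\mathbf S_0$, and measure the disagreement by

$$
D_k=\big(\|\mathbf X_k^\perp\|+\theta_k\|\mathbf Z_k^\perp\|+\gamma\|\mathbf U_k^\perp\|\big)/\nu .
$$

By (3), $\|\mathbf q_k-\bar Y_k\|\le D_k$. By Lemma 1, the vectors $a_j^i$ are within $2\nu^2\eta$ of each other, and $\bar Z_0$ is a convex combination of them. With (3) this gives $D_0\le5\eta$ and $|\bar Z_0-u^*|\le r_j+2\eta$.

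Consider the affine function
$$M_k(z)=\frac1n\sum_i\big[\chi^i(q_k^i)+\langle H_k^i,z-q_k^i\rangle\big],$$
whose gradient is $\bar H_k$. Since $|H_k^i-\nabla\chi^i(q^i_k)|\le\eta$, we have for all $z$

$$
\begin{aligned}
\chi(z)&\le M_k(z)+8|z-\bar Y_k|^2+8D_k^2+\eta^2/\mu,\\
\chi(z)&\ge M_k(z)+\tfrac1{16}\big\|(\nabla\chi^i(z)-\nabla\chi^i(q_k^i))_i\big\|^2-\eta^2/\mu .
\end{aligned}\tag{12}
$$

The first line follows from smoothness. For the second, average the strong convexity and cocoercivity lower bounds for $\chi^i$, and use $\frac\mu4s^2-\eta s\ge-\eta^2/\mu$.

Let $\Delta_k=\chi(\bar X_k)-\chi(u^*)$. Let $b_k=\|(\nabla\chi^i(\bar X_k)-\nabla\chi^i(q_k^i))_i\|$ for $k\ge1$, and $b_0=0$. By (11),

$$
M_k(\bar X_{k+1})=(1-\theta_k)M_k(\bar X_k)+\theta_kM_k(u^*)+\frac{\theta_k^2}{2\gamma}\big(|\bar Z_k-u^*|^2-|\bar Z_{k+1}-u^*|^2\big)-\frac\gamma2|\bar H_k|^2 .
$$

Combining this with (12) and $\gamma=1/32$ gives

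$$
\begin{aligned}\Delta_{k+1}\le{}&(1-\theta_k)\Delta_k+\frac{\theta_k^2}{2\gamma}\big(|\bar Z_k-u^*|^2-|\bar Z_{k+1}-u^*|^2\big)\\&-\frac\gamma4|\bar H_k|^2-2\gamma(1-\theta_k)b_k^2+8D_k^2+\frac{2\eta^2}\mu .\end{aligned}
$$

Fix $K\ge1$, and for a sequence $(s_k)$ write $[s]^2=\sum_{k<K}|s_k|^2/\theta_k^2$. Multiply the last inequality by $\gamma/\theta_k^2$ and sum over $k<K$. Since $\theta_0=1$, and since $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$ and $\theta_k\le2/3$ for $k\ge1$, we obtain

$$
\frac{\gamma\Delta_K}{\theta_{K-1}^2}+\tfrac12|\bar Z_K-u^*|^2+\tfrac14[\gamma\bar H]^2+\tfrac23[\gamma b]^2\le\tfrac12|\bar Z_0-u^*|^2+\tfrac14[D]^2+\frac{CK^3\eta^2}\mu. \tag{13}
$$

It remains to absorb $[D]$. Let $\delta_k=\|\mathbf H_k-\mathbf H_{k-1}\|$ for $k\ge1$, and $\delta_0=0$. By (3), $\|\mathbf S_k^\perp\|\le\|\mathbf U_k^\perp\|+2\delta_k/\nu$, and

$$
D_{k+1}\le\frac\nu{32}\big(\|\mathbf X_k^\perp\|+2\theta_k\|\mathbf Z_k^\perp\|+3\gamma\|\mathbf S_k^\perp\|\big)\le\frac{3D_k+6\gamma\delta_k}{32}.
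$$

Comparing both $\mathbf H_k$ and $\mathbf H_{k-1}$ with the gradients at $\bar X_k$ gives

$$
\delta_k\le2\eta+b_k+4\big(\gamma|\bar H_{k-1}|+D_{k-1}\big).
$$

Shifting a sequence by one index multiplies $[\,\cdot\,]$ by at most $3/2$. Hence

$$
[D]\le D_0+\tfrac9{64}[D]+\tfrac9{32}\Big(2\gamma\eta[1]+[\gamma b]+\tfrac3{16}\big([\gamma\bar H]+[D]\big)\Big).
$$

It follows that $[D]\le2D_0+\eta[1]+\frac12[\gamma b]+\frac14[\gamma\bar H]$, and so

$$[D]^2\le16D_0^2+4\eta^2[1]^2+[\gamma b]^2+\tfrac14[\gamma\bar H]^2 .$$

Adding half of this inequality to (13) yields

$$
\frac{\gamma\Delta_K}{\theta_{K-1}^2}+\tfrac12|\bar Z_K-u^*|^2+\tfrac14[D]^2\le C\big(r_j^2+K^3\eta^2/\mu\big).
$$

Use this with $K=k$ and with $K=k+1$, continuing the recursion by one step for the analysis if necessary. Together with $\Delta_k\ge\frac\mu2|\bar X_k-u^*|^2$, it gives, for $k\ge1$,

$$
\|\mathbf q_k-u_j^*\|\le|\bar X_k-u_j^*|+\theta_k|\bar Z_k-u_j^*|+D_k\le\frac{Cr_j}{k\sqrt{\mu_j}}+\frac{C\sqrt k\,\eta}{\mu_j}. \tag{14}
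$$

Put $\rho=1/400$. For a large absolute constant $C_0$, (14) and Lemma 1 give

$$
|\bar a_{j+1}-u_j^*|\le\rho\,r_j+\eta',\qquad \eta':=Cm^3\eta. \tag{15}
$$

**Combining the stages.** Up to an additive constant, $\chi_{j+1}=\chi_j+\frac{\mu_{j+1}}2|\cdot-\bar a_{j+1}|^2$. Comparing its values at $u^*_{j+1}$ and $u_j^*$ shows that $r_{j+1}\le|\bar a_{j+1}-u_j^*|$. Write $\bar a=\bar a_{j_*+1}$. By (15),

$$
r_j\le\rho^jr_0+2\eta',\qquad |\bar a_{j+1}-\bar a_j|\le(1+\rho)\rho^jr_0+4\eta',\qquad |\bar a-\bar a_j|\le2\rho^jr_0+Cm\eta' .
$$

Moreover $\bar a_0=0$ and $r_0=|u_0^*|\le m^2|\nabla\psi(0)|$. The first two bounds and (14) therefore prove part 2 for a large enough $C_3$. They also show, stage by stage, that all queries and oracle values are moderate, as was assumed above.

Finally,
$$\nabla\chi_0(\bar a)=\nabla\chi_{j_*}(\bar a)-\sum_{j=1}^{j_*}\mu_j(\bar a-\bar a_j),\qquad |\nabla\chi_{j_*}(\bar a)|\le4|\bar a-u^*_{j_*}| .$$
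Since $m^2=4^{j_*}$, we get

$$
m^2|\nabla\chi_0(\bar a)|\le\Big(4\rho(4\rho)^{j_*}+2\sum_{j\ge1}(4\rho)^j\Big)r_0+Cm^3\eta'\le\frac{r_0}{20}+Cm^3\eta' .
$$

Strong convexity gives $r_0\le|\bar a|+m^2|\nabla\chi_0(\bar a)|$. Hence $m^2|\nabla\chi_0(\bar a)|\le|\bar a|/19+Cm^3\eta'$.

Now $m^2\nabla\chi_0(u)=u+m^2\nabla\psi(u)$. By Lemma 1, the outputs are within $2\omega^2\le2\eta$ of each other and of $\bar a$. Part 3 follows after enlarging $C_3$. ∎

## Appendix II: Proofs of Lemmas 2 and 6

**Proof of Lemma 2.** Let $\alpha:[0,1]\to\mathcal M$ be a geodesic of length at most $4$. A Jacobi field $Y$ along it satisfies $|Y''|\le16\xi^2|Y|$. So $\xi^2|Y|^2+|Y'|^2$ grows by a factor of at most $e^{C\xi}$. This bounds the derivatives of $\mathrm{Exp}$ in both arguments by $e^{C\xi}$.

By Rauch's theorem [21], at a vector of length at most $3$ the singular values of the differential of $\mathrm{Exp}_p$ are at least $\sin(3\pi/4)/(3\pi/4)>1/4$. So $x\mapsto\mathrm{Log}_px$ has derivative at most $4$ when $d(p,x)\le3$. This covers $p=w_0$ and $x\in\mathcal X$. The covariant derivative of $p\mapsto\mathrm{Log}_px$ is minus the Hessian in (2), and has norm at most $\xi$ when $d(p,x)\le1$.

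Next, consider a family of geodesics $\alpha_s(t)$ with variation field $Y$, and a field $Z$ that is parallel along each of them. Then $D_tD_sZ=\mathrm{Rm}(\dot\alpha,Y)Z$, and the curvature tensor has norm at most $C\xi^2$. So transport along $\alpha_s$ has covariant derivative in $s$ at most $C\xi^2\max|Y|$.

Apply this to the geodesics from $w_0$ to $x$, and then to $t\mapsto\mathrm{Exp}_x(tP_xu)$. It shows that $P_x$ and $\mathcal T_x^{\Psi(x,u)}$ have covariant derivatives at most $e^{C\xi}$. The lemma follows by composition, using (A2) for $g^i$. ∎

**Proof of Lemma 6.** Identify $E$ with $T_y\mathcal M$ through $P_y$. Write $F(u)=f^i(\mathrm{Exp}_yu)$ and $\mathsf g(u)=g^i(y,u)$.

Let $|u|,|z|\le2r$. The points $p=\mathrm{Exp}_yu$ and $p'=\mathrm{Exp}_yz$ lie in $\mathcal X$. Along $\alpha(t)=\mathrm{Exp}_y(tu)$, the field $\mathrm{Log}_{\alpha(t)}p'$ has covariant derivative $-\mathrm{Hess}\frac12d^2(\cdot,p')\,\dot\alpha$. Since $d(\alpha(t),p')\le4r$, integrating and using (2) gives

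$$
|\mathcal T_p^y\mathrm{Log}_pp'-(z-u)|\le32\xi^2r^3\le1 .
$$

Put $\delta=32\xi^2\Gamma r^3$, and define

$$
l_u(z)=F(u)+\langle\mathsf g(u),z-u\rangle-\delta,\qquad Q_u(z)=l_u(z)+|z-u|^2+2\delta .
$$

Convexity and smoothness of $f^i$ between $p$ and $p'$ now give

$$
l_u(z)\le F(z)\le Q_u(z)\qquad\text{for }|u|,|z|\le2r. \tag{16}
$$

Let $|u|,|u'|\le r$. The quadratic $Q_{u'}-l_u$ attains its minimum over $E$ at $z=u'-\frac12(\mathsf g(u')-\mathsf g(u))$. Both $\mathsf g(u)$ and $\mathsf g(u')$ are within $r$ of $\mathsf g(0)$, so $|z|\le2r$. By (16) the minimum is nonnegative. Thus $l_u\le Q_{u'}$ on all of $E$.

Let $*$ denote the convex conjugate, and set
$$\psi^i=\Big(\sup_{|u|\le r}Q_u^*\Big)^* .$$
The supremum is finite and $\frac12$-strongly convex. So $\psi^i$ is convex with $2$-Lipschitz gradient. Conjugation reverses order, so $l_u\le\psi^i\le Q_u$ on $E$ for every $|u|\le r$.

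The function $\psi^i-l_u$ is therefore nonnegative, has $2$-Lipschitz gradient, and is at most $2\delta$ at $u$. Hence $|\nabla\psi^i(u)-\mathsf g(u)|^2\le8\delta=256\,\xi^2\Gamma r^3$. ∎
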